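# Transmission of a Message over Poisson Channels with Feedback and No Deadline: Exact Optima under Hard and Expected Energy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—A feedback code chooses each channel input from the message and the past outputs. We determine optimal feedback codes for Poisson channels with positive dark noise, for every number $M$ of messages and every prior, when energy is limited but time is not. For the discrete Poisson channel with memory $K$, under a total-power constraint that holds on every realization, we prove that feedback does not reduce the error probability at all once the blocklength exceeds $(M-1)K$. This remains true if the encoder learns which past counts were its own, and if it releases exact rather than Poisson numbers of molecules. For Poisson releases with an additional peak constraint, feedback is again useless in long blocks when there is no memory. For arbitrary finite memory we obtain the feedback error exponent per unit energy at all rates. Finally, for the memoryless continuous-time channel with a peak constraint, we find the exact minimum *expected* energy needed for vanishing error probability. It is an explicit functional of the M/D/1 waiting time, and it is attained by letting only the second most likely message transmit.

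## I. Introduction

A receiver that counts photons or molecules sees Poisson noise. In a dispersive medium, particles emitted in one slot are counted over several later slots, which leads to the discrete Poisson channel with memory [1], [2]. The scarce resource is often the stock of particles, and messages are often short. One would therefore like to know which code is exactly the best for a given stock.

Exact answers are rare even without feedback. Optimal codes for binary channels were found for very few codewords in [3], and the weak simplex conjecture for the Gaussian channel is resolved in [4]. For Poisson channels, the case for pulse-position modulation goes back to Gagliardi and Karp [5]. Our starting point is the work of Ahmadypour and Gohari [1]. They proved that two separated pulses are optimal for one bit under a total-power constraint, when the blocklength exceeds the memory. Li [6, Thm. 7] proved that disjoint signals are optimal for any number of messages on a memoryless Poisson channel with enough bands, where one band at a time is scaled by a fixed factor. In all these results the encoder cannot see the output.

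Feedback does not increase the capacity of the continuous-time Poisson channel [7], but one expects it to reduce the error probability. Without dark current, it raises the low-rate reliability function per unit time [8], [9]. On the Gaussian channel with an energy constraint that holds on every realization, feedback is useless for two messages [10] but improves the error exponent for three or more [11]. When only the expected energy is limited, Asoodeh, Lapidoth and Wang [12] showed that $(M-1)/M$ photons are necessary and sufficient to send one of $M$ equiprobable messages reliably. Their result requires that the dark current or the peak constraint be absent.

The method of [1] fixes a threshold test and improves two codewords by majorization. With feedback there are no fixed codewords to improve. The input for each message depends on the noise that drives its competitors, and energy still in flight is part of the state. We argue backwards in time. In each slot we give every message a private copy of the noise, and we keep track of a *residual majorization budget*. The majorization relaxation is taken from [1]. The decoupling step is an inequality of the type due to Lorentz [13], and is related to the separation of overlapping signals in [6]. For expected energy, we combine decoupling with the "prevailing charge" idea from the theory of the Gittins index [14], [15].

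We obtain three results, all for positive dark noise.

1. Under a hard total-power constraint, no feedback code of any length beats $M$ separated pulses. This holds for every prior, every channel response, and a class of transmitters that includes Poisson and exact-count releases.
2. For Poisson releases under hard peak and total-power constraints, the same conclusion holds with rectangular pulses if there is no memory. With finite memory, the error exponents per unit energy with and without feedback agree at every rate.
3. For the memoryless continuous-time channel with a peak constraint and feedback, we find the minimum expected energy for reliable transmission, for every $M$ and every prior. This settles the case not covered by [12].

Section II sets up the model, Section III states the results, and Section IV proves them. Three lemmas are deferred to the appendices.

## II. Problem Formulation

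**Channel Model:** The channel has dark noise $d>0$ and nonnegative coefficients $\boldsymbol\pi=(\pi_0,\dots,\pi_{K-1})$ with sum $\sigma\in(0,1]$. Inputs $X_0,\dots,X_{N-1}\ge0$ produce outputs $Y_0,\dots,Y_{T-1}$, where $T=N+K-1$. Inputs outside the block are zero. Given the past,
$$Y_t\sim\mathsf{Poisson}\Big(d+\sum_i\pi_iX_{t-i}\Big).\tag{1}$$

**Transmitter Model:** The message $B\in\{1,\dots,M\}$, $M\ge2$, has prior probabilities $p_m>0$. In a feedback code, $X_t$ depends on $B$ and on what was fed back before slot $t$. The total-power constraint is $\sum_tX_t\le P$, and the peak-power constraint is $X_t\le A$. Both are *hard*: they hold for every message and every feedback sequence.

We embed (1) in a more general model. A *reservoir transmitter* has $n$ reservoirs holding $C_1,\dots,C_n$ molecules. These numbers have an arbitrary joint law and are independent of $B$. Each molecule carries an independent label, uniform on $[0,1)$.

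In slot $t<N$ the encoder chooses fractions $u_{j,t}\ge0$, subject to $\sum_tu_{j,t}\le1$. Reservoir $j$ then releases the molecules with labels in $[\sum_{s<t}u_{j,s},\sum_{s\le t}u_{j,s})$. Independently, each released molecule is counted $i$ slots later with probability $\pi_i$, and is lost with probability $1-\sigma$.

Let $W_{j,t}$ be the number of molecules from reservoir $j$ counted in slot $t$. The output $Y_t$ is $\sum_jW_{j,t}$ plus independent $\mathsf{Poisson}(d)$ noise. Three special cases are worth noting.

- *Poisson transmitter.* Take $n=1$, $C_1\sim\mathsf{Poisson}(P)$ and $X_t=Pu_{1,t}$. This is (1) with total power $P$.
- *Exact-count transmitter.* Take $C_j=1$ and $u_{j,t}\in\{0,1\}$. The encoder decides exactly how many of its $n$ molecules to release in each slot.
- *Block fading.* Take $n=1$ and $C_1\sim\mathsf{Poisson}(\gamma P)$, with a random gain $\gamma$ unknown at both ends.

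In discrete time we allow more than output feedback. Before slot $t$, the encoder sees the *history* $(Y_s,W_{1,s},\dots,W_{n,s})_{s<t}$. It therefore knows which counts were its own.

**Receiver Model:** The receiver sees only the outputs $\boldsymbol Y$ and uses the maximum a posteriori rule. Let $Q$ be the law of the outputs when nothing is sent. Let $L_m$ be the likelihood ratio, with respect to $Q$, of the outputs under message $m$. Then
$$\mathbb P_{\rm e}=1-\mathbb E_Q\max_m p_mL_m.\tag{2}$$
We take encoders to be deterministic. Our converses extend to randomized encoders by revealing the randomness to the receiver and conditioning on it.

**Continuous-Time Model:** Here there is no memory, and only the output is fed back. The output is a counting process $Y(t)$ on $[0,T]$. Under message $m$ its intensity is $d+x_m(t)$, where $x_m(t)\in[0,A]$ is predictable from the output. Under $Q$, the output is a Poisson process of rate $d$. If $t_1,t_2,\dots$ are the count times, the likelihood ratio up to time $t$ is [16, Ch. VI]
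$$L_m(t)=\exp\Big(-\int_0^tx_m(s)\,ds\Big)\prod_{t_i\le t}\Big(1+\frac{x_m(t_i)}d\Big).\tag{3}$$
Equation (2) holds with $L_m=L_m(T)$.

## III. Main Results

### A. Feedback codes under a total-power constraint

The *pulse code* sends message $m$ by emptying all reservoirs in slot $(m-1)K$. It ignores the feedback. Consider the likelihood ratio of one pulse against silence over the $K$ slots that the pulse affects. Let $Z$ be this ratio evaluated on dark noise alone.

**Theorem 1.** *Take any $d>0$, any $\boldsymbol\pi$, any reservoir transmitter and any prior. Every feedback code, of any blocklength, satisfies*
$$\mathbb P_{\rm e}\ge1-\mathbb E\max_mp_mZ_m,\tag{4}$$
*where $Z_1,\dots,Z_M$ are independent copies of $Z$. If $N\ge(M-1)K+1$, the pulse code attains (4). Among all feedback codes, it then also minimizes the list-decoding error probability for every list size and maximizes $I(B;\boldsymbol Y)$.*

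The proof occupies Sections IV-A to IV-C. For channel (1) the bound is explicit.

**Corollary 2.** *For the Poisson transmitter with total power $P$ and $N\ge(M-1)K+1$, the minimum error probability with feedback is*
$$1-e^{-\sigma P}\,\mathbb E\max_m\,p_m\prod_{i=0}^{K-1}\Big(1+\frac{P\pi_i}d\Big)^{D_{m,i}},$$
*where the $D_{m,i}$ are independent $\mathsf{Poisson}(d)$ variables.*

**Remark 3.** Feedback is also useless for a response of infinite support, such as a diffusion response, in the sense of the infimum over all durations.

To see this, let $e_K$ be the bound (4) for the response truncated to $K$ coefficients. A code observed for $T$ slots behaves identically on every truncation with $K\ge T$. Its error is therefore at least $\limsup_Ke_K$. On the true channel, pulses spaced $K$ apart have error at most $e_K$ plus the probability that some molecule has a finite delay of at least $K$. That probability tends to zero.

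### B. Feedback codes under peak and total-power constraints

In this subsection the transmitter is Poisson and $P=\beta A$. Let $\boldsymbol\xi$ consist of $\lfloor\beta\rfloor$ entries equal to $A$, followed by the entry $P-\lfloor\beta\rfloor A$ if this is positive.

**Theorem 4.** *Let $K=1$, $\pi_0=\sigma$ and $N\ge M\lceil\beta\rceil$. For every prior, sending $\boldsymbol\xi$ in the $m$-th block of $\lceil\beta\rceil$ slots minimizes the error probability among all feedback codes that meet both constraints. Its error probability is also a lower bound for such codes, of any length, on every channel with memory that has the same $d$ and $\sigma$.*

**Corollary 5.** *Consider the continuous-time channel with peak power $A$, the hard constraint $\int_0^Tx_m\le P$, and $T\ge MP/A$. For every prior, disjoint pulses of height $A$ and duration $P/A$ minimize the error probability among all feedback codes.*

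Both statements are proved in Section IV-D. With memory, the lower bound in Theorem 4 is tight in the exponent.

**Theorem 6.** *Fix $A$, $d$, a finite response $\boldsymbol\pi$ and $R\ge0$, and put $b=d+\sigma A$. Take $M=\max\{2,\lceil e^{\beta R}\rceil\}$ equiprobable messages. Let $\varepsilon(\beta)$ be the infimum of the error probability over feedback codes of all lengths with peak power $A$ and total power $\beta A$. Then*
$$\lim_{\beta\to\infty}-\frac{\ln\varepsilon(\beta)}\beta=\max_{0\le s\le1}\Big[b+sd-(1+s)(bd^{\,s})^{1/(1+s)}-sR\Big].\tag{5}$$
*The same limit holds without feedback.*

See Section IV-E for the proof. At low rates, (5) equals $(\sqrt b-\sqrt d)^2-R$. This is strictly less than the sphere-packing expression, in which $s$ ranges over $[0,\infty)$. Thus the straight-line part of the random-coding bound is exact here even with feedback.

### C. Feedback codes under an expected-energy constraint

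We now use the continuous-time channel and charge only the expected energy $\mathcal E=\mathbb E\int_0^Tx_B(t)\,dt$. Define
$$\mathcal E_{\min}(p)=\lim_{\varepsilon\downarrow0}\ \inf\{\mathcal E:\mathbb P_{\rm e}\le\varepsilon\},$$
where the infimum is over feedback codes of all finite durations. Put
$$a=d/A,\qquad\theta=1+1/a,\qquad\rho=a\ln\theta\in(0,1).$$
For a Poisson process $Y$ of rate $d$, let
$$J(t)=\theta^{Y(t)}e^{-At},\qquad S=\sup_{t\ge0}J(t).\tag{6}$$
Then $\ln S$ is distributed as the stationary waiting time of an M/D/1 queue with arrival rate $a$ and service time $\ln\theta$. Its law is given by Erlang's formula (see [17]):
$$\mathbb P(\ln S\le w)=(1-\rho)\sum_{k=0}^{\lfloor w/\ln\theta\rfloor}\frac{(k\rho-aw)^k}{k!}e^{aw-k\rho},\qquad w\ge0.\tag{7}$$
Our proofs use only the case $w=0$, namely $\mathbb P(S=1)=1-\rho$.

The *runner-up scheme* works as follows. At times $0,1,2,\dots$ and just after each count, rank the messages by posterior probability, breaking ties by index. Until the next such time, send power $A$ if the true message is ranked second, and send nothing otherwise. For $M=2$ this resembles the Gaussian one-bit scheme of [18].

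**Theorem 7.** *Consider the memoryless continuous-time channel with $d>0$, finite peak power $A$ and output feedback. For every $M$ and every prior,*
$$\mathcal E_{\min}(p)=\frac1{1-\rho}\,\mathbb E\Big[\sum_mp_mS_m-\max_mp_mS_m\Big],\tag{8}$$
*where $S_1,\dots,S_M$ are independent copies of $S$. The expected energy of the runner-up scheme never exceeds (8), and its error probability tends to zero as $T\to\infty$ through the integers.*

**Corollary 8.** *For equiprobable messages, with $\psi(s)=\mathbb P(S>s)$,*
$$\mathcal E_{\min}=\frac1{M(1-\rho)}\Big[M-1+\int_1^\infty\big(M\psi(s)-1+(1-\psi(s))^M\big)\,ds\Big].\tag{9}$$
*This tends to $(M-1)/M$ as $a\to0$. For every $a>0$,*
$$\frac{H_{M-1}}{\theta(1-\rho)}\le\mathcal E_{\min}\le\frac{H_{M-1}}{1-\rho},\qquad H_{M-1}=\sum_{k=1}^{M-1}\frac1k.\tag{10}$$

These are proved in Section IV-F. The limit $a\to0$ is the value found in [12], where one photon suffices for any number of messages. By (10), any positive $a$ forces the energy to grow like $\ln M$. The ratio of the two bounds in (10) tends to one as $a\to\infty$.

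## IV. Proofs

### A. Majorization and residual budgets

All sequences below are nonnegative and finitely supported, apart from sequences of counts. Write $|f|$ for the sum of $f$, and $\operatorname{top}_k(f)$ for the sum of its $k$ largest entries. We write $f\prec_{\rm w}g$ if $\operatorname{top}_k(f)\le\operatorname{top}_k(g)$ for all $k$. We write $f\prec g$ if, in addition, $|f|=|g|$.

The Hardy–Littlewood–Pólya theorem [19] states that if $f\prec g$ are vectors of equal length, then $\sum_i\varphi(f_i)\le\sum_i\varphi(g_i)$ for every convex $\varphi$.

The next lemma is the familiar induction step in proofs of the Schur–Horn theorem. It says that after one entry has been spent, there is a largest remaining budget.

**Lemma 9.** *Let $v=(v_1,v_2,\dots)$ be nonincreasing and let $0\le\lambda\le v_1$. There is a nonincreasing sequence $v\ominus\lambda$ such that $(\lambda,v\ominus\lambda)\prec v$, and such that $(\lambda,f)\prec_{\rm w}v$ implies $f\prec_{\rm w}v\ominus\lambda$.*

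*Proof.* Choose $i$ with $v_i\ge\lambda\ge v_{i+1}$, and set
$$v\ominus\lambda=(v_1,\dots,v_{i-1},\ v_i+v_{i+1}-\lambda,\ v_{i+2},\dots).$$
The new entry lies in $[v_{i+1},v_i]$, so the sequence is nonincreasing. Up to order, $(\lambda,v\ominus\lambda)$ is obtained from $v$ by moving two entries toward each other while keeping their sum. Hence it is majorized by $v$.

If $(\lambda,f)\prec_{\rm w}v$, then $\operatorname{top}_k(f)$ is at most both $\operatorname{top}_k(v)$ and $\operatorname{top}_{k+1}(v)-\lambda$. The first equals $\operatorname{top}_k(v\ominus\lambda)$ for $k<i$, and the second equals it for $k\ge i$. ∎

### B. A converse for feedback codes

**Definition 10.** A continuous function $\Phi:[0,\infty)^M\to\mathbb R$ is *admissible* if it is convex, has at most linear growth in absolute value, and is submodular:
$$\Phi(\ell\vee\ell')+\Phi(\ell\wedge\ell')\le\Phi(\ell)+\Phi(\ell').$$

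We first compute the likelihood ratios. Fix a message $m$. A history of length $t$ is written $h=(y_s,r_s)_{s<t}$, where $r_s\in\mathbb Z_+^n$ is the value of $(W_{j,s})_j$ and $|r_s|\le y_s$. It is *complete* if $t=T$. Along a history, define the *arrival profiles*
$$f_j(s)=\sum_i\pi_iu_{j,s-i}.$$
The value $f_j(s)$ depends only on $m$ and the history before slot $s$.

Introduce formal variables $z=(z_1,\dots,z_n)$, and let $[z^r]$ extract the coefficient of $z^r$. Put
$$\alpha(h)=\sum_{s<t}r_s,\qquad c_m(h)=\prod_{s<t}[z^{r_s}]\Big(1+\frac1d\sum_jf_j(s)z_j\Big)^{y_s}.$$

Fix the reservoir contents, labels, delays and dark counts. By induction on time, the feedback code produces a given complete history exactly when the nonadaptive code with the same fractions $u_{j,s}$ produces it. By the multinomial law, that history has probability
$$\mathbb E\Big[\prod_j(C_j)_{\alpha_j}(1-|f_j|)^{C_j-\alpha_j}\Big]\prod_{s<T}\Bigg[\frac{e^{-d}d^{\,y_s-|r_s|}}{(y_s-|r_s|)!}\prod_j\frac{f_j(s)^{r_{j,s}}}{r_{j,s}!}\Bigg].$$
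Here $\alpha=\alpha(h)$, the symbol $(C)_k$ is the falling factorial, and terms with $C_j<\alpha_j$ are zero. Dividing by $Q(\boldsymbol y)$ gives
$$L_m(\boldsymbol y)=\sum_hc_m(h)\,\mathbb E\prod_j(C_j)_{\alpha_j}(1-|f_j|)^{C_j-\alpha_j},\tag{11}$$
where the sum is over the finitely many complete histories with outputs $\boldsymbol y$.

Call a linear functional on polynomials in $z$ *positive* if it is nonnegative on monomials. For sequences $g=(g_1,\dots,g_n)$ and counts $D=(D_1,D_2,\dots)$, define the polynomial
$$\Lambda(g;D)=\prod_i\Big(1+\frac1d\sum_jg_j(i)z_j\Big)^{D_i}.$$
Given a nonincreasing $v$ with $0<|v|\le1$, define a positive functional by
$$\omega(z^\alpha)=\mathbb E\prod_j(C_j)_{\alpha_j}(1-|v|)^{C_j-\alpha_j}.$$
This is finite, because the $j$-th factor is at most $\alpha_j!/|v|^{\alpha_j}$. Let
$$Z(v)=\omega\big(\Lambda((v,\dots,v);D)\big),$$
with $D$ an i.i.d. $\mathsf{Poisson}(d)$ sequence. By (11), $Z(v)$ is the likelihood ratio, under $Q$, of a nonadaptive signal whose profiles all equal $v$.

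**Lemma 11.** *Suppose a feedback code has $f_j\prec_{\rm w}v$ for every $j$, every message and every complete history. Then, for every admissible $\Phi$,*
$$\mathbb E_Q\Phi(L_1,\dots,L_M)\le\mathbb E\,\Phi(Z_1(v),\dots,Z_M(v)),$$
*where the $Z_m(v)$ are independent copies of $Z(v)$.*

*Proof.* We interpolate between the two sides, one slot at a time.

**Step 1: Residual budgets.** Fix $m$. For a history $h$ of length $t<T$, write $f_j^h=f_j(t)$. Assign the budget $v$ to the empty history. For every one-slot extension $h'$ of $h$, set
$$v_j^{h'}=v_j^h\ominus f_j^h.$$
By Lemma 9 and induction, $(f_j(t),\dots,f_j(T-1))\prec_{\rm w}v_j^h$ along every completion of $h$. In particular, the recursion is well defined. Also,
$$|v_j^h|=|v|-\sum_{s<t}f_j(s).\tag{12}$$
The budget $v_j^{h'}$ does not depend on what is observed in slot $t$. We write $v^{m,h}=(v_1^h,\dots,v_n^h)$ when the message matters.

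**Step 2: Interpolation.** Let $\boldsymbol Y\sim Q$. Let $D^1,\dots,D^M$ be i.i.d. $\mathsf{Poisson}(d)$ sequences, independent of each other and of $\boldsymbol Y$. For $0\le t\le T$, define
$$G_m^t=\sum_hc_m(h)\,\omega\big(z^{\alpha(h)}\Lambda(v^{m,h};D^m)\big),\tag{13}$$
where $h$ runs over histories of length $t$ with outputs $Y_0,\dots,Y_{t-1}$. Informally, the code runs until time $t$, and each message then spends its residual budget on a private channel. The variables $G_m^0$ are independent copies of $Z(v)$.

We claim that $\mathbb E[G_m^T\mid\boldsymbol Y]=L_m$. Coefficient by coefficient,
$$\mathbb E\Lambda(g;D)=\exp\Big(\sum_j|g_j|z_j\Big).$$
Extend $\omega$ termwise to series with nonnegative coefficients. For $s_j\ge0$, the binomial theorem gives
$$\omega\big(z^\alpha e^{\sum_js_jz_j}\big)=\mathbb E\prod_j(C_j)_{\alpha_j}(1-|v|+s_j)^{C_j-\alpha_j}.$$
At time $T$, equation (12) gives $s_j=|v|-|f_j|$. The claim follows from (11). Hence $\mathbb EG_m^T=1$, and Jensen's inequality yields
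$$\mathbb E_Q\Phi(L_1,\dots,L_M)\le\mathbb E\Phi(G^T).\tag{14}$$

**Step 3: Removing one slot.** Suppose inductively that $\mathbb EG_m^{t+1}=1$ for all $m$. Condition on $Y_0,\dots,Y_{t-1}$. Summing over $r_t$ in (13) gives $G_m^{t+1}=\Gamma_m(Y_t,D^m)$, where
$$\Gamma_m(y,D)=\sum_hc_m(h)\,\omega\Big(z^{\alpha(h)}\Big(1+\frac1d\sum_jf_j^hz_j\Big)^{y}\Lambda\big((v_j^h\ominus f_j^h)_j;D\big)\Big).$$
The sum is over the same histories as in $G_m^t$.

Since $\omega$ is positive, $\Gamma_m$ is nondecreasing in $y$. Apply Lemma 12 of Appendix A, conditionally on $D^1,\dots,D^M$. With fresh independent copies $Y^1,\dots,Y^M$ of $Y_t$, we get
$$\mathbb E\Phi(G^{t+1})\le\mathbb E\Phi\big(\Gamma_1(Y^1,D^1),\dots,\Gamma_M(Y^M,D^M)\big).$$

The arguments on the right are independent. Each has the form treated in Lemma 13, with counts $(Y^m,D^m)$, positive functionals $q\mapsto c_m(h)\omega(z^{\alpha(h)}q)$, and sequences
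$$(f_j^h,\ v_j^h\ominus f_j^h)\prec v_j^h.$$
Replacing these sequences by $v_j^h$ produces a variable with the conditional law of $G_m^t$. By Lemma 13, this replacement preserves the mean and cannot decrease the expectation of $\Phi$, which is convex in that argument.

Make the replacement for $m=1,\dots,M$ in turn. The variables $G_1^t,\dots,G_M^t$ are conditionally independent, so we arrive at their joint law. Removing the conditioning gives
$$\mathbb EG_m^t=1,\qquad\mathbb E\Phi(G^{t+1})\le\mathbb E\Phi(G^t).$$
Chaining these inequalities with (14) proves the lemma. ∎

### C. Proof of Theorem 1 and Corollary 2

Along every history, $f_j$ is a combination of shifts of $\boldsymbol\pi$ with nonnegative weights of sum at most one. Since $\operatorname{top}_k$ is subadditive and homogeneous, $f_j\prec_{\rm w}\boldsymbol\pi$. This is the relaxation of [1], applied separately to each history.

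Lemma 11 therefore applies with $v$ the decreasing rearrangement of $\boldsymbol\pi$, and $Z(v)$ has the law of $Z$. For the pulse code, the likelihood ratios depend on disjoint windows. Under $Q$ they are independent copies of $Z$, so equality holds in Lemma 11.

It remains to check that the stated criteria are admissible. Scaling the coordinates by the $p_m$ preserves admissibility.

The best list of size $k$ contains $B$ with probability $\mathbb E_Q\operatorname{top}_k((p_mL_m)_m)$. The function $\operatorname{top}_k$ is convex and has linear growth. It is submodular because
$$\operatorname{top}_k(\ell)=\int_0^\infty\min\big(k,\#\{m:\ell_m>s\}\big)\,ds,$$
and a concave function of cardinality is submodular. The case $k=1$ gives (4).

Next, $I(B;\boldsymbol Y)=H(B)+\mathbb E_Q\Phi((p_mL_m)_m)$, where
$$\Phi(\ell)=\sum_m\ell_m\ln\ell_m-|\ell|\ln|\ell|.$$
This function is convex by the log-sum inequality and lies in $[-|\ell|\ln M,0]$. It is submodular because it is a separable function plus a concave function of $|\ell|$.

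For the Poisson transmitter, $\omega(z^k)=P^ke^{-P|v|}$. Hence
$$Z(v)=e^{-P|v|}\prod_i(1+Pv_i/d)^{D_i},\tag{15}$$
which gives Corollary 2. ∎

### D. Proof of Theorem 4 and Corollary 5

For any response with sum $\sigma$, the profile $f=(\boldsymbol X*\boldsymbol\pi)/P$ has entries at most $\sigma A/P$ and sum at most $\sigma$. Thus
$$\operatorname{top}_k(f)\le\sigma\min(kA,P)/P=\operatorname{top}_k(\sigma\boldsymbol\xi/P).$$
Apply Lemma 11 with $v=\sigma\boldsymbol\xi/P$. By (15), the stated memoryless code has independent likelihood ratios with the law of $Z(v)$. This proves Theorem 4.

For the corollary, take a continuous-time feedback code, extended by zero after time $T$. Put $\delta=P/(Ak)$ for a positive integer $k$. On each interval $(i\delta,(i+1)\delta]$, let $x_m^\delta$ be the average of $x_m$ over the preceding interval, and let $x_m^\delta=0$ on the first interval. These inputs are predictable and meet both constraints.

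As $k\to\infty$, we have $x_m^\delta\to x_m$ in $L^1[0,T]$ on every path. By (3), the compensation formula and bounded convergence,
$$\mathbb E_Q|\ln L_m^\delta-\ln L_m|\le2\,\mathbb E_Q\int_0^T|x_m^\delta-x_m|\,dt\to0.$$
All these likelihood ratios have mean one, so Scheffé's lemma gives $L_m^\delta\to L_m$ in $L^1(Q)$. By (2), the error probabilities converge.

For the code $x^\delta$, the intensity is constant on each interval. Given the number of counts in an interval, their positions are uniform and can be generated by shared randomness. Let the receiver observe complete intervals until the input has ended, which can only help. We obtain a randomized discrete code with dark noise $d\delta$, peak power $A\delta$ and total power $P=kA\delta$.

By Theorem 4, its error is at least that of identifying which of $M$ independent Poisson counts has mean $P+dP/A$, when the others have mean $dP/A$. This bound does not depend on $k$, and the disjoint pulses attain it. ∎

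### E. Proof of Theorem 6

Let $e(M,k)$ be the least error probability in identifying which of $M$ independent Poisson counts has mean $kb$, when the others have mean $kd$. Theorem 4, with total power $\lceil\beta\rceil A$, gives $\varepsilon(\beta)\ge e(M,\lceil\beta\rceil)$.

In the other direction, use rectangles of height $A$ and length $\lfloor\beta\rfloor$, separated by $K-1$ empty slots. Each produces at least $\lfloor\beta\rfloor-K+1$ outputs of mean $b$. This code uses no feedback and has error at most $e(M,\lfloor\beta\rfloor-K+1)$.

It remains to find the exponent of $e(M,k)$ for $k=\beta+O(1)$. Let $Y\sim\mathsf{Poisson}(kb)$ and $q(y)=\mathbb P(\mathsf{Poisson}(kd)\ge y)$. An optimal receiver picks a largest count uniformly at random. It errs with probability at least $1/2$ if some competitor reaches $Y$, and it never errs otherwise. Therefore
$$\tfrac14\,\mathbb E\min\{1,(M-1)q(Y)\}\le e(M,k)\le\mathbb E\min\{1,(M-1)q(Y)\}.\tag{16}$$

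For $s\in[0,1]$ and $\eta\ge1$, use $\min\{1,x\}\le x^s$ and $q(y)\le\eta^{-y}e^{kd(\eta-1)}$. This gives
$$e(M,k)\le M^s\exp\big(k[sd(\eta-1)+b(\eta^{-s}-1)]\big).$$
Taking $\eta=(b/d)^{1/(1+s)}$ shows that the exponent is at least (5).

For the reverse inequality, put $I_\mu(y)=y\ln(y/\mu)-y+\mu$. On the left of (16), keep only the term $Y=\lceil ky\rceil$ and bound $q$ below by its first term. By Stirling's formula, the exponent is at most
$$\inf_{y>0}\ \max_{0\le s\le1}\big[I_b(y)+s(I_d(y)-R)\big].$$
The bracket is convex in $y$ and affine in $s$, and $s$ ranges over a compact interval. The minimax theorem lets us exchange the two operations. For fixed $s$, the minimum is attained at $y=(bd^{\,s})^{1/(1+s)}$, and we obtain (5). ∎

### F. Proof of Theorem 7 and Corollary 8

For $\ell\in(0,\infty)^M$, define
$$F(\ell)=|\ell|-\max_m\ell_m,\qquad V(\ell)=\frac{\mathbb EF(\ell_1S_1,\dots,\ell_MS_M)}{1-\rho}.$$
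The right side of (8) is $V(p)$. For $x\in[0,A]^M$, write $x\ell=(x_m\ell_m)_m$ and define
$$\mathcal G_xV(\ell)=V'(\ell;-x\ell)+d\,[V(\ell+x\ell/d)-V(\ell)],$$
where $V'$ is the one-sided directional derivative. Lemma 14 in Appendix B supplies the properties of $V$ used below.

Given a code, put $\ell_m(t)=p_mL_m(t)$. These weights are proportional to the posterior probabilities, and $\mathbb E_Q|\ell(t)|=1$. Moreover,
$$\mathbb P_{\rm e}=\mathbb E_QF(\ell(T)),\qquad\mathcal E=\mathbb E_Q\int_0^T\sum_mx_m(t)\ell_m(t)\,dt.\tag{17}$$

By (3), $\dot\ell=-x\ell$ almost everywhere between counts, and $\ell$ jumps to $\ell+x\ell/d$ at a count. Since $V$ is concave, it is locally Lipschitz. Thus $V(\ell(t))$ is absolutely continuous between counts, with derivative $V'(\ell;-x\ell)$ almost everywhere. Compensating the jumps at rate $d$ gives
$$\mathbb E_QV(\ell(T))-V(p)=\mathbb E_Q\int_0^T\mathcal G_{x(t)}V(\ell(t))\,dt.\tag{18}$$
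All terms are integrable. Indeed, $V$ is nondecreasing and homogeneous, so each of the two terms of $\mathcal G_xV(\ell)$ is at most $AV(\ell)\le AV(1,\dots,1)|\ell|$ in absolute value.

**Converse.** Lemma 14(iii), together with (17) and (18), gives $\mathcal E\ge V(p)-\mathbb E_QV(\ell(T))$. By Lemma 14(i) and the Cauchy–Schwarz inequality,
$$\mathcal E\ge V(p)-\frac{2M^2}{1-\rho}\sqrt{\mathbb P_{\rm e}}.$$
Hence $\mathcal E_{\min}(p)\ge V(p)$.

**Achievability.** In the runner-up scheme, the weight of the active message decreases between rankings while the other weights stay fixed. So the active message is never the unique leader. Lemma 14(ii) and (18) then give, for every $T$,
$$\mathcal E=V(p)-\mathbb E_QV(\ell(T))\le V(p).$$

Let $\varepsilon_k=\mathbb E_QF(\ell(k))$ be the error probability at integer time $k$. At that time the runner-up has weight at least $F(\ell(k))/(M-1)$. Under $Q$, there is no count in $(k,k+1]$ with probability $e^{-d}$, independently of the past. By (17), the expected energy spent in that interval is at least
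$$e^{-d}(1-e^{-A})\,\frac{\varepsilon_k}{M-1}.$$
The total is at most $V(p)$, so $\sum_k\varepsilon_k<\infty$ and $\varepsilon_k\to0$. This proves Theorem 7.

**Equiprobable messages.** Formula (9) follows by taking expectations in
$$F(S_1,\dots,S_M)=\int_0^\infty\big(\#\{m:S_m>s\}-1\big)^+ds.$$
For $s\ge1$, the integrand in (9) is at most $\binom M2\psi(s)^2$. Also $\psi(s)\le\min(\rho,1/s)$, by (7) and (19) below. The integral is therefore at most $M(M-1)\rho$, which tends to zero with $a$.

Let $\Pi$ satisfy $\mathbb P(\Pi>s)=1/s$ for $s\ge1$. By (19), $S$ lies stochastically between $\Pi/\theta$ and $\Pi$. The $k$-th largest of $M$ independent copies of $\Pi$ is the reciprocal of a $\mathrm{Beta}(k,M-k+1)$ variable. For $k\ge2$ its mean is $M/(k-1)$. Thus $\mathbb EF(\Pi_1,\dots,\Pi_M)=MH_{M-1}$. Monotonicity and homogeneity of $F$ give (10). ∎

## V. Conclusion

When time is plentiful, the value of feedback on a Poisson channel depends on how energy is charged. Under a hard total budget, feedback does not improve the best code, whatever the number of messages, the channel response or the law of the reservoir contents. Under an expected budget, feedback permits vanishing error at finite cost. For the memoryless peak-limited channel in continuous time, that cost is exactly (8).

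Three questions remain open. For $N\le(M-1)K$, Theorem 1 gives only a lower bound. With both memory and a peak constraint, we have the error exponent but not the exact optimum. Under an expected-energy constraint, we have not determined the optimum at a fixed positive error probability or in the presence of memory.

## Appendix A: Two Comparison Lemmas

The first lemma is classical (see [13]), and we include its short proof.

**Lemma 12.** *Let $\Phi$ be admissible, and let $Y,Y^1,\dots,Y^M$ be i.i.d. real variables. Let $g_1,\dots,g_M$ be nonnegative and nondecreasing, with each $g_m(Y)$ integrable. Then*
$$\mathbb E\Phi(g_1(Y),\dots,g_M(Y))\le\mathbb E\Phi(g_1(Y^1),\dots,g_M(Y^M)).$$

*Proof.* Fix $k$ and put
$$\chi(s,s')=\Phi\big(g_1(Y^1),\dots,g_{k-1}(Y^{k-1}),\,g_k(s),\,g_{k+1}(s'),\dots,g_M(s')\big).$$
For $s\le s'$, the argument vectors for $(s,s')$ and $(s',s)$ have as their meet and join the vectors for $(s,s)$ and $(s',s')$. Hence
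$$\chi(s,s)+\chi(s',s')\le\chi(s,s')+\chi(s',s).$$
This inequality is symmetric in $s$ and $s'$. Put $s=Y$ and $s'=Y^k$, and take expectations to get $\mathbb E\chi(Y,Y)\le\mathbb E\chi(Y^k,Y)$. Apply this for $k=1,\dots,M$. ∎

**Lemma 13.** *For each $h$ in a finite set, let $\omega_h$ be a positive functional. Let $f_j^h\prec g_j^h$ for $j=1,\dots,n$, with every $g_j^h$ nonincreasing. For an i.i.d. $\mathsf{Poisson}(d)$ sequence $D$, put*
$$U=\sum_h\omega_h(\Lambda(f^h;D)),\qquad U'=\sum_h\omega_h(\Lambda(g^h;D)).$$
*Then $\mathbb EU=\mathbb EU'$. If this mean is finite, then $\mathbb E\varphi(U)\le\mathbb E\varphi(U')$ for every convex $\varphi$ on $[0,\infty)$ of at most linear growth.*

*Proof.* Choose $\nu$ so that all the sequences vanish beyond index $\nu$, and condition on $D_1+\dots+D_\nu=k$. The counts are then the occupation numbers of independent uniform indices $I_1,\dots,I_k\in\{1,\dots,\nu\}$. Thus
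$$\Lambda(f^h;D)=\prod_{i=1}^k\Big(1+\frac1d\sum_jf_j^h(I_i)z_j\Big).$$

Change $f$ to $g$ in one factor at a time, simultaneously for all $h$. When changing factor $i$, condition on the other indices. The other factors have nonnegative coefficients and the functionals are positive. So the variable changes from
$$\kappa+\sum_{h,j}\kappa_{h,j}f_j^h(I_i)\quad\text{to}\quad\kappa+\sum_{h,j}\kappa_{h,j}g_j^h(I_i),$$
with the same nonnegative constants $\kappa$ and $\kappa_{h,j}$. For every $l$,
$$\operatorname{top}_l\Big(\sum\kappa_{h,j}f_j^h\Big)\le\sum\kappa_{h,j}\operatorname{top}_l(g_j^h)=\operatorname{top}_l\Big(\sum\kappa_{h,j}g_j^h\Big).$$
The equality holds because all the $g_j^h$ are nonincreasing. The two weighted sequences also have the same sum, so the second majorizes the first.

Since $I_i$ is uniform, the change preserves the conditional mean. By the Hardy–Littlewood–Pólya theorem, it cannot decrease the conditional expectation of $\varphi$. Change all $k$ factors and average over $k$. ∎

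## Appendix B: Properties of the Energy Function

The process $J$ in (6) is a martingale, and it tends to zero because $\rho<1$. For $s\ge1$, stop it when it first exceeds $s$. The stopped process is bounded by $\theta s$, and on crossing it lies in $(s,\theta s]$. Optional stopping gives
$$\frac1{\theta s}\le\mathbb P(S>s)\le\frac1s,\qquad s\ge1.\tag{19}$$
Below, $\mathbf e_m$ is the $m$-th unit vector.

**Lemma 14.** *The function $V$ is finite, nondecreasing, concave, supermodular and homogeneous of degree one. For $\ell\in(0,\infty)^M$ it satisfies:*

*(i) $0\le V(\ell)\le2M^2\sqrt{F(\ell)|\ell|}/(1-\rho)$.*

*(ii) $\mathcal G_{A\mathbf e_m}V(\ell)\ge-A\ell_m$, with equality if $\ell_m\le\max_{k\ne m}\ell_k$.*

*(iii) $\mathcal G_xV(\ell)\ge-\sum_mx_m\ell_m$ for all $x\in[0,A]^M$.*

*Proof.* (i) We have
$$0\le F(y)\le\sum_{i<k}\min(y_i,y_k)\le\sum_{i<k}\sqrt{y_iy_k}.$$
By (19), $\mathbb E\sqrt S\le2$. Also $\ell_i\ell_k\le F(\ell)|\ell|$ for $i\ne k$. These facts give (i), and in particular $V$ is finite. The other structural properties are inherited from $F$, because the maximum is convex and submodular.

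(ii) Let $U=\max_{k\ne m}\ell_kS_k$. As a function of its $m$-th coordinate $\lambda$, the quantity $(1-\rho)V$ equals a constant plus
$$g(\lambda)=\mathbb E\min(\lambda S,U),$$
where the process $J$ defining $S$ is independent of $U$. The function $g$ is finite, nonnegative and concave. We compute the limit of $t^{-1}[g(\lambda)-\mathbb Eg(\lambda J(t))]$ as $t\downarrow0$ in two ways.

First, condition on the number of counts in $[0,t]$. Two or more counts contribute $O(t^2)$, because $g$ has at most linear growth. With $g'_-$ the left derivative, the limit is
$$A\lambda g'_-(\lambda)-d\,[g(\theta\lambda)-g(\lambda)].\tag{20}$$

Second, write $S=\max\{\sup_{s\le t}J(s),\,J(t)S'\}$, where $S'$ is a copy of $S$ independent of the path up to time $t$. Then $g(\lambda)-\mathbb Eg(\lambda J(t))=\mathbb E\Delta$, where
$$\Delta=\min(\lambda S,U)-\min(\lambda J(t)S',U).$$
Since $J$ jumps only upward, $\sup_{s\le t}J(s)\le e^{At}J(t)$. Hence
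$$0\le\Delta\le\lambda J(t)(e^{At}-S')^+.$$
There are three contributions to $\mathbb E\Delta$.

- Paths with a count in $[0,t]$ contribute $O(t^2)$, because $\mathbb E[J(t);Y(t)\ge1]=1-e^{-(A+d)t}$.
- Paths with no count and $1<S'<e^{At}$ contribute $o(t)$, because their probability tends to zero.
- Paths with no count and $S'=1$ have probability $e^{-dt}(1-\rho)$. On them, $\Delta=\min(\lambda,U)-\min(\lambda e^{-At},U)$, so $\Delta/t$ is bounded and tends to $A\lambda\mathbf 1\{U\ge\lambda\}$.

Thus (20) equals $(1-\rho)A\lambda\,\mathbb P(U\ge\lambda)$. Taking $\lambda=\ell_m$ gives
$$\mathcal G_{A\mathbf e_m}V(\ell)=-A\ell_m\,\mathbb P(U\ge\ell_m).$$
Since $U\ge\max_{k\ne m}\ell_k$, this proves (ii).

(iii) The directional derivative of a concave function is superadditive and positively homogeneous. Therefore
$$V'(\ell;-x\ell)\ge\sum_m\frac{x_m}A\,V'(\ell;-A\ell_m\mathbf e_m).$$
Supermodularity, followed by concavity, gives
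$$V(\ell+x\ell/d)-V(\ell)\ge\sum_m\big[V(\ell+x_m\ell_m\mathbf e_m/d)-V(\ell)\big]\ge\sum_m\frac{x_m}A\big[V(\ell+A\ell_m\mathbf e_m/d)-V(\ell)\big].$$
Hence $\mathcal G_xV\ge\sum_m(x_m/A)\,\mathcal G_{A\mathbf e_m}V$, and (iii) follows from (ii). ∎

## References

[1] N. Ahmadypour and A. Gohari, "Transmission of a bit over a discrete Poisson channel with memory," arXiv:2011.05931, 2020.

[2] G. Aminian, H. Arjmandi, A. Gohari, M. Nasiri-Kenari, and U. Mitra, "Capacity of diffusion-based molecular communication networks over LTI-Poisson channels," *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, vol. 1, 2015.

[3] P.-N. Chen, H.-Y. Lin, and S. M. Moser, "Optimal ultrasmall block-codes for binary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] A. Mulgund, "Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture," arXiv:2607.14087, 2026.

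[5] R. M. Gagliardi and S. Karp, "M-ary Poisson detection and optical communications," *IEEE Trans. Commun. Technol.*, vol. 17, 1969.

[6] C. T. Li, "One-cold Poisson channel: A simple continuous-time channel with zero dispersion," arXiv:2601.09894, 2026.

[7] Y. Kabanov, "The capacity of a channel of the Poisson type," *Theory Probab. Appl.*, vol. 23, 1978.

[8] A. D. Wyner, "Capacity and error exponent for the direct detection photon channel, Parts I and II," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[9] A. Lapidoth, "On the reliability function of the ideal Poisson channel with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[10] L. A. Shepp, J. K. Wolf, A. D. Wyner, and J. Ziv, "Binary communication over the Gaussian channel using feedback with a peak energy constraint," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[11] M. S. Pinsker, "The probability of error in block transmission in a memoryless Gaussian channel with feedback," *Probl. Inf. Transm.*, vol. 4, 1968.

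[12] S. Asoodeh, A. Lapidoth, and L. Wang, "It takes half the energy of a photon to send one bit reliably on the Poisson channel with feedback," arXiv:1010.5382, 2010.

[13] G. G. Lorentz, "An inequality for rearrangements," *Amer. Math. Monthly*, vol. 60, 1953.

[14] R. Weber, "On the Gittins index for multiarmed bandits," *Ann. Appl. Probab.*, vol. 2, 1992.

[15] I. Dumitriu, P. Tetali, and P. Winkler, "On playing golf with two balls," *SIAM J. Discrete Math.*, vol. 16, 2003.

[16] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[17] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[18] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Minimum energy to send $k$ bits through the Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[19] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
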